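# A sharp speed limit for weak-noise escape driven by Gaussian colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bistable neuronal population leaves its resting state when a fluctuation of its input is large enough and lasts long enough. We determine how fast this can happen at a given input variance $D$, in the limit $D\to0$. We consider confined one-dimensional systems whose drift increases with the input and whose resting state disappears at a nondegenerate fold at input $h_c$. Over all centered continuous Gaussian inputs of variance at most $D$, stationary or not, the infimum of the mean escape time $\langle T\rangle$ is asymptotic to an explicit time $T_*\propto D^{-1}e^{h_c^2/2D}$. For stationary, exponentially mixing inputs whose correlation behaves as $1-|t/\tau|^\alpha$ at short lags, we obtain the limit of $T_*/\langle T\rangle$ uniformly in the correlation time $\tau$. Smooth inputs ($\alpha=2$) attain $T_*$ at $\tau\propto1/D$, along an explicit resonance curve. Rough inputs ($\alpha<2$) miss it by a factor that depends only on $\alpha$. For Ornstein–Uhlenbeck noise, the optimal correlation time is of order $D^{-3/2}$.

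---

The firing rate of a self-exciting population of neurons is commonly modeled by

$$\dot R=\tanh\big(sR+H(t)\big)-R, \tag{1}$$

where $H$ is a Gaussian synaptic current. For $s>1$ there are two stable states, and the time $T$ needed to leave one of them measures how long the population holds a memory.

Vinci and Mattia [1] took $H$ to be an Ornstein–Uhlenbeck (OU) process with variance $D=\sigma^2/2$ and correlation time $\tau$. They found that at $\tau=1$ the problem reduces exactly to a one-dimensional diffusion. They also argued that $\langle T\rangle$ has a minimum in $\tau$, and that it lies at $\tau\ge1$ if it is unique. The position and depth of the minimum were left open.

Escape under colored noise has a long history [2]. For slow noise, the Arrhenius exponent is set by the input at which the resting state disappears [3], and corrections to it have been computed by path integrals [4,5]. A minimum in $\tau$ is known as resonant activation. For fluctuating barriers it has been studied through kinetic models and quasipotentials [6,7], and recently by matching expansions for small and large $\tau$ [8].

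These works fix the type of noise in advance. Yet the spectrum of a synaptic current is rarely known, and in a recurrent network it is generated by the dynamics itself. We therefore optimize over all Gaussian inputs of given variance. In the weak-noise limit we find the shortest mean escape time, including its prefactor (Theorem 1). We then show how closely the usual synaptic filters approach it (Theorem 2), which gives the depth and the scale of the minimum discussed in [1].

*The fold and its scales —* We consider

$$\dot R=f(R,H(t)),\qquad R(0)=r_0,$$

with $f\in C^2$, and let $T$ be the first time at which $R=r_1$. For every continuous input, solutions are assumed to exist and to remain in a given state interval until they reach $r_1$. We suppose that there are $r_-\le r_0<r_c<r_1$ and $h_c>0$ with the following properties.

- **(F1)** On $[r_-,r_1]\times\mathbb R$, the derivative $\partial_hf$ is positive and bounded.
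- **(F2)** On $[r_-,r_1]$, the function $f(\cdot,h_c)$ is positive except for a zero at $r_c$, where $a=\frac12\partial_r^2f>0$. We put $b=\partial_hf(r_c,h_c)$.
- **(F3)** There is a time $t_-$ such that every solution whose input stays above $h_c/2$ for a time $t_-$ has by then escaped or is at least $r_-$.

Equation (1) satisfies these conditions on the state interval $[-1,1]$, with $r_-=-1$ and with $r_0$ and $r_1$ its two stable states. In that case

$$ab=\sqrt{1-1/s},\qquad h_c=s\sqrt{1-1/s}-\operatorname{artanh}\sqrt{1-1/s}.$$

The conditions also hold for the classical problem $f=r-r^3+h$.

Let $\Psi$ be the standard normal tail probability, and set

$$u=\frac{h_c}{\sqrt D},\qquad \beta=\frac{h_c}{D},\qquad t_0=\sqrt{\frac{\beta}{ab}},\qquad q=e\sqrt\pi .$$

The central quantity is

$$T_*=\frac{q\,t_0}{\Psi(u)}\sim\pi e\sqrt{\frac{2h_c^3}{ab}}\;\frac{e^{h_c^2/2D}}{D}. \tag{2}$$

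In the proofs we use the time $z=t/t_0$ and the variables

$$x=\sqrt{a\beta/b}\,(R-r_c),\qquad V=\beta(H-h_c)=u(\xi-u),\qquad \xi=H/\sqrt D .$$

The dynamics becomes

$$x'=F_D(x,V(z)). \tag{3}$$

By Taylor's formula, $F_D(x,v)\to x^2+v$ locally uniformly as $D\to0$. By (F1), $0<\partial_vF_D\le C$. Below, $c$ and $C$ denote positive constants that may change from line to line.

*A speed limit for all Gaussian inputs —* Our first result needs neither stationarity nor decay of correlations.

**Theorem 1.** *Assume (F1) and (F2). For every $\varepsilon>0$ there is $D_\varepsilon>0$ with the following property. If $D<D_\varepsilon$ and $H$ is any centered Gaussian process with continuous paths and $\langle H(t)^2\rangle\le D$ for all $t$, then*

$$P(T>t)\ge e^{-(1+\varepsilon)t/T_*}\qquad\text{for all }t\ge1/D. \tag{4}$$

*If (F3) also holds, the infimum of $\langle T\rangle$ over these inputs is $(1+o(1))T_*$ as $D\to0$.*

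The proof replaces escape by a condition on a convex functional of the input. We call

$$Y_J=\int_Je^{V(z)}\,dz$$

the *dose* received in the interval $J$. We show that escape requires a dose of almost $q$ within a bounded time, and then estimate how rarely such a dose occurs.

Fix $A\ge1$ and a length $\ell$. An interval $J$ is a *passage* if some solution of (3) remains in $[-A,A]$ throughout $J$ and one of the following holds:

- the solution runs from $-A$ to $A$, and $|J|\le\ell$ (a *crossing*);
- $|J|=\ell$ (a *stay*).

This property depends only on the input in $J$. Let $S_J$ be the measure of $\{z\in J:V(z)\ge-A^2-1\}$, and put

$$q_A=\frac{A}{A+1}\int_{-A}^Ae^{1-x^2}dx .$$

As $A$ grows, $q_A$ increases from $q_1>2$ to $q$.

**Lemma 1.** *There are $\ell=\ell(A)$, $c_A>0$ and $D_A>0$ such that the following hold for $D<D_A$ and every continuous input.*

1. *An interval during which a solution goes from $r_0$ to $r_1$ contains a passage.*
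2. *While $|x|\le A$, solutions satisfy $e^{1-x^2}x'\le(1+1/A)e^V$.*
3. *Every passage has $Y_J\ge q_A$ and $S_JY_J\ge c_A$. Every stay has $Y_J\ge A+5$.*

*Proof.* For the first claim, take the first time at which $x=A$ and the last earlier time at which $x=-A$. The interval between them is a crossing or contains a stay.

Now let $|x|\le A$ and $K=A^2+1$, and let $D$ be small. For $v\le-K$, monotonicity gives $F_D(x,v)\le F_D(x,-K)\le-\frac12$. For all $v$ we have $F_D(x,v)\le K+C\max(v,0)$, which is below $e^{v-1}$ when $v$ is large. On the remaining compact range of $v$, we use $F_D\to x^2+v\le e^{x^2+v-1}$. Together these bounds give

$$F_D(x,v)\le(1+1/A)\,e^{x^2+v-1},$$

which is the second claim. Integrating that claim over a crossing gives $Y_J\ge q_A$.

The same bounds show that $F_D(x,v)\le-\frac12+C_Ae^{v/2}\mathbf 1_{\{v\ge-K\}}$. Integrating over $J$ and using the Cauchy–Schwarz inequality, we find

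$$\Delta x+\tfrac12|J|\le C_A\sqrt{S_JY_J},$$

where $\Delta x$ is the displacement. The left side is at least $2$ for a crossing and at least $\ell/2-2A$ for a stay. Since $S_J\le\ell$, a large $\ell$ gives the rest of the third claim. ∎

We next need two consequences of known Gaussian inequalities. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Ehrhard's inequality [9] implies that the normal quantile of $\gamma(M<t)$ is concave in $t$ whenever $M$ is a convex function. It is used in a similar way in [10].

**Lemma 2.** *If $M:\mathbb R^d\to\mathbb R$ is convex and $\kappa=\int e^M d\gamma<\frac12$, then $\gamma(M\ge0)\le\Psi\big(\sqrt{2\log(1/\kappa)}\big)$.*

*Proof.* Write $\gamma(M\ge t)=\Psi(\lambda(t))$, so that $\lambda$ is concave. Markov's inequality gives $\lambda(0)>0$, and we may assume that $\lambda(0)<\infty$. Then $\lambda$ is finite near $0$ and has a supporting line, $\lambda(t)\le\lambda(0)+kt$. Here $k>0$, because $\lambda(t)\to\infty$.

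Thus $M$ stochastically dominates $(N-\lambda(0))/k$, with $N$ standard normal. Hence

$$\kappa\ge e^{1/(2k^2)-\lambda(0)/k}\ge e^{-\lambda(0)^2/2}.\qquad ∎$$

The logarithm of a dose is a convex function of the input, and $\langle Y_I\rangle\le|I|e^{-u^2/2}$. Lemma 2 therefore gives

$$P(Y_I\ge y)\le(1+o(1))\,\frac{|I|}{y}\,\Psi(u), \tag{5}$$

uniformly over the inputs of Theorem 1 and over $|I|/y\le e^u$. To pass from finite dimension to a general input we use Karhunen–Loève partial sums. These have variance at most $D$ and converge almost surely, uniformly on compact intervals.

The second tool is the centered form of the Gaussian correlation inequality, due to Nakamura and Tsuji [11]; see [12, Corollary 2] for the version used here. It states that

$$\int\prod_i\varphi_i\,d\gamma\ge\prod_i\int\varphi_i\,d\gamma \tag{6}$$

for upper semicontinuous log-concave functions with $0<\int\varphi_i\,d\gamma<\infty$ and $\int w\,\varphi_i(w)\,d\gamma(w)=0$. Our sets are not centered, so we recenter them by exponential tilts, a familiar device in that literature.

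**Lemma 3.** *Let $K_1,\dots,K_n\subset\mathbb R^d$ be closed convex sets with $\gamma(K_i)\ge1-p$. Then $\gamma(\bigcap_iK_i)\ge\big(1-(1+o(1))p\big)^n$ as $p\to0$, uniformly in $n$, $d$ and the sets.*

*Proof.* For $m\in\mathbb R^d$ define

$$\psi_i(m)=\inf_{k\in\mathbb R^d}\log\int\mathbf 1_{K_i}(w+m)\,e^{k\cdot w}d\gamma(w)\le0 .$$

A translation shows that

$$\psi_i(m)=\tfrac12|m|^2+\inf_{k'}\log\int_{K_i}e^{k'\cdot(w-m)}d\gamma(w),\qquad k'=k+m .$$

So $\psi_i$ is upper semicontinuous, and it equals $-\infty$ outside the interior of $K_i$. In the interior, the infimum is attained at a unique $k_i(m)$, which depends smoothly on $m$. There $\nabla\psi_i=-k_i$, and the function $\varphi_i(w)=\mathbf 1_{K_i}(w+m)e^{k_i\cdot w}$ is centered.

The function $\Theta(m)=-\frac12|m|^2+\sum_i\psi_i(m)$ tends to $-\infty$ at infinity. It is finite at $0$, since $\gamma(K_i)>\frac12$. It therefore attains its maximum at a point $m$ interior to every $K_i$, and there $\sum_ik_i=-m$. At this point the left side of (6) equals $e^{|m|^2/2}\gamma(\bigcap_iK_i)$. Hence

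$$\log\gamma\Big(\bigcap_iK_i\Big)\ge\Theta(m)\ge\Theta(0)=\sum_i\psi_i(0).$$

It remains to bound $\psi_i(0)$. Write $p=\Psi(\lambda)$. Among sets of measure at least $1-p$, the integral of $e^{k\cdot w}$ is smallest on a half-space. So $e^{\psi_i(0)}\ge\inf_{\theta\ge0}G(\theta)$, where

$$G(\theta)=e^{\theta^2/2}\big(1-\Psi(\lambda-\theta)\big).$$

The function $G$ is convex, being a Laplace transform, and $G(0)<1<G(\lambda^{-2})$ for large $\lambda$. Its infimum is thus reached for $\theta\le\lambda^{-2}$. It is at least $1-\Psi(\lambda-\lambda^{-2})=1-(1+o(1))p$. ∎

*Proof of Theorem 1.* Fix $y<q$, a number $A$ with $q_A>y$, and an integer $k\ge1$. Consider the windows

$$I_j=[\,jk\ell,\ (j+1)k\ell+\ell\,],\qquad 0\le j<n=\lceil t/(t_0k\ell)\rceil .$$

Every passage in $[0,t/t_0]$ lies in one of them. By Lemma 1, $T>t$ whenever $Y_{I_j}\le y$ for all $j$.

Each of these conditions defines a closed convex set of inputs. By (5), it fails with probability at most $p=(1+o(1))(k+1)\ell\,\Psi(u)/y$. We apply Lemma 3 to the Karhunen–Loève sums and pass to the limit, which is allowed because the intersection is closed. For $t\ge1/D$ we have $t/t_0\to\infty$, so

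$$P(T>t)\ge e^{-(1+o(1))np}=\exp\Big[-(1+o(1))\Big(1+\frac1k\Big)\frac qy\,\frac t{T_*}\Big].$$

Taking $k$ large and $y$ close to $q$ proves (4). Integrating (4) gives $\inf\langle T\rangle\ge(1-o(1))T_*$. The matching upper bound is the case $\alpha=2$, $\omega=1$ of Theorem 2, whose proof does not use Theorem 1. ∎

*The resonance curve —* Now let $H$ be a stationary centered Gaussian process with continuous paths and covariance $D\rho(t/\tau)$, where $\rho$ is fixed and

$$\rho(t)=1-|t|^\alpha+o(|t|^\alpha)\quad\text{as }t\to0,\qquad 0<\alpha\le2 .$$

We assume that the process with covariance $\rho$ is exponentially mixing. This means that $|P(E\cap E')-P(E)P(E')|\le Ce^{-ct}$ whenever $E$ depends on times before $0$ and $E'$ on times after $t$. White noise passed through one stable first-order filter is an example with $\alpha=1$. Two such filters in series give an example with $\alpha=2$.

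Let $B$ be a two-sided fractional Brownian motion with $\langle B(z)^2\rangle=|z|^\alpha$. For $\alpha=2$ this means $B(z)=zN$. Define

$$W(z)=\sqrt2\,B(\omega z)-|\omega z|^\alpha,\qquad \Lambda(V)=\sup_{\int\psi^2=1}\int_{\mathbb R}\big(V\psi^2-\psi'^2\big)\,dz,$$

where $\psi$ ranges over compactly supported Lipschitz functions. Thus $-\Lambda(V)$ is the ground-state energy of $-\partial_z^2-V$. Finally, set

$$\eta_\alpha(\omega)=e\sqrt\pi\,\left\langle\frac{e^{\Lambda(W)}}{\int_{\mathbb R}e^{W}dz}\right\rangle,\qquad \tau_\alpha=u^{2/\alpha}t_0 . \tag{7}$$

The function $\eta_\alpha$ does not depend on $f$. If $\Lambda(W)$ is replaced by $\sup W$, the average in (7) becomes the Dieker–Yakir formula [13] for the Pickands constant [14], up to the factor $\omega$. We use their change of measure below. The kinetic term in $\Lambda$ accounts for the time the population needs to pass the fold.

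**Theorem 2.** *Assume (F1)–(F3), and let $H$ be as above. Then*

$$\lim_{D\to0}\ \sup_{\tau>0}\left|\frac{T_*}{\langle T\rangle}-\eta_\alpha\Big(\frac{\tau_\alpha}\tau\Big)\right|=0 . \tag{8}$$

*If $\tau_\alpha/\tau\to\omega\in(0,\infty)$, then $T/\langle T\rangle$ converges in law to a unit exponential variable. The function $\eta_\alpha$ is continuous and positive, and it tends to $0$ at $0$ and at $\infty$. Moreover,*

$$\eta_2(\omega)=\omega e^{1-\omega},\qquad\text{and}\qquad\max_\omega\eta_\alpha(\omega)<1\quad\text{for }\alpha<2 .$$

We begin with a deterministic criterion. For parabolic inputs it reduces to the overshoot law of [15].

**Lemma 4.** *Let $D_n\to0$ and $A_n\to\infty$, with $D_n<D_{A_n}$. Let the endpoints of the intervals $I_n$ tend to $-\infty$ and $+\infty$. Let continuous inputs $V_n$ converge locally uniformly to $V$. Suppose that $V(z)\to-\infty$ as $|z|\to\infty$, and that $\int_{I_n}e^{V_n}\to\int_{\mathbb R}e^V<\infty$. Then the following hold for large $n$.*

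1. *If $\Lambda(V)>0$, every solution that is below $r_1$ at the start of $I_n$ reaches $r_1$ during $I_n$.*
2. *If $\Lambda(V)<0$, the interval $I_n$ contains no passage with $A=A_n$.*

*Proof.* Suppose that $\Lambda(V)>0$. For some $K$, the top Dirichlet eigenvalue $\varepsilon$ of $\partial_z^2+V$ on $[-K,K]$ is positive. If $\psi$ is its eigenfunction, then $y=-\psi'/\psi$ solves $y'=y^2+V-\varepsilon$ and runs from $-\infty$ to $+\infty$.

On $[-K-2,K+1]$ the input $H$ tends uniformly to $h_c$. By (F3), a solution that has not escaped is at least $r_-$ from time $-K-1$ onward in this interval. By (F1) and (F2), $F_D(x,v)\ge cx^2-C|v|$ for $R\in[r_-,r_1]$.

Hence, for a large fixed $A$, each of the regions $x\le-A$ and $x\ge A$ is traversed upward in time at most $1$. In particular, $x\ge-A$ on $[-K,K]$. Take an interval on which $y$ runs from $-A$ to $A$ within $[-A,A]$. There $F_{D_n}(y,V_n)>y'$ for large $n$, so $x\ge y$. Thus $x$ reaches $A$ and escapes by time $K+1$.

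Now suppose that $\Lambda(V)<0$. Stays are impossible for large $n$, because their dose is at least $A_n+5$. To exclude crossings, let $\Lambda_K$ be the top Neumann eigenvalue of $\partial_z^2+V$ on $[-K,K]$, with normalized eigenfunction $\psi$.

Since $\Lambda_K$ is bounded below and $V\to-\infty$, the mass of $\psi^2$ on $K-1\le|z|\le K$ tends to zero as $K\to\infty$. Let $\chi$ be the piecewise linear cutoff that falls from $1$ to $0$ on this set. The quadratic form evaluated at $\chi\psi$ equals $\Lambda_K\int\chi^2\psi^2-\int\chi'^2\psi^2$. It follows that $\limsup_K\Lambda_K\le\Lambda(V)$.

We can therefore choose $K$ and $\varepsilon>0$ with $\Lambda_K<-\varepsilon$ and $\int_{|z|>K}e^V<1$. By Sturm's theory, the solution of $y'=y^2+V+\varepsilon$ with $y(-K)=0$ is finite on $[-K,K]$ and has $y(K)<0$.

By Lemma 1, moving from $-A_n$ to $0$, or from $0$ to $A_n$, requires a dose of at least $q_{A_n}/2>1$. For large $n$, neither move can take place outside $[-K,K]$. A crossing must therefore meet $[-K,K]$, and at its first time in that interval it has $x<y$. Since $F_{D_n}(y,V_n)<y'$, it remains below $y$. It thus continues past $K$, with $x(K)<0$, and it cannot reach $A_n$ afterwards. This is a contradiction. ∎

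*Proof of Theorem 2.* Write $\omega_D=\tau_\alpha/\tau$, and put

$$\rho_z=\rho(t_0z/\tau),\qquad g(z)=u^2(1-\rho_z).$$

Mixing implies that $\sup_{|t|\ge\delta}\rho(t)<1$ for every $\delta>0$. In Steps 1–3 we assume that $\omega_D\to\omega\in(0,\infty)$. Then $g(z)\to|\omega z|^\alpha$ locally uniformly, and $g(z)\le C|z|^\alpha$.

*Step 1: the input near a peak.* Let $I=[0,L]$ with $L=e^u$. Write $\langle\cdot\rangle_{z_0,v}$ for the average conditioned on $V(z_0)=v$. Under this conditioning,

$$V(z_0+z)=v\rho_z-g(z)+\zeta(z),$$

where $\zeta$ is a centered Gaussian process with covariance $u^2(\rho_{z-z'}-\rho_z\rho_{z'})$. This covariance converges to that of $\sqrt2B(\omega z)$. The increments of $\zeta$ have variance at most $2g(z-z')$, which gives tightness. For fixed $v$, therefore, $V(z_0+\cdot)$ converges in law to $v+W$, locally uniformly.

To control the dose, choose $\delta$ so that $\rho\ge\frac12$ and $\frac12|t|^\alpha\le1-\rho(t)\le2|t|^\alpha$ for $|t|\le\delta$. Call $z$ *near* if $|z|\le\delta\tau/t_0$, and *far* otherwise. We have

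$$\langle e^{V(z_0+z)}\rangle_{z_0,v}=\exp\big[v\rho_z-\tfrac12u^2(1-\rho_z)^2\big].$$

So the far part of $Y_I$ satisfies

$$\langle Y_{\rm far}\rangle_{z_0,v}\le e^{-cu^2}\qquad\text{for }|v|\le u^{3/2}. \tag{9}$$

On the near part $J_k$ of $[k,k+1]$, with $k\ge0$, write $\zeta=\zeta(k)+(\zeta-\zeta(k))$. The second term has bounded variance. The Cauchy–Schwarz and Jensen inequalities give

$$\Big\langle\Big(\int_{J_k}e^{\zeta-g}\Big)^{1/16}\Big\rangle\le C\exp\Big[-\frac{\min_{J_k}g}{16}+\frac{\langle\zeta(k)^2\rangle}{256}\Big]\le Ce^{-(\omega_Dk)^\alpha/64}. \tag{10}$$

The same bound holds for negative $z$, and the right side is summable uniformly in $D$. Hence, for fixed $v$ and fixed $z_0/L\in(0,1)$, the pair $(V(z_0+\cdot),Y_I)$ converges in law to $(v+W,\ e^v\int e^W)$.

*Step 2: escape in one block.* Let $A\to\infty$ as $D\to0$, so slowly that $D<D_A$ and $\ell(A)\le\sqrt L$. Consider two events, both determined by the input in $I$:

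- $E^-$: every solution that is below $r_1$ at the start of $I$ reaches $r_1$ during $I$;
- $E^+$: the interval $I$ contains a passage.

Lemma 1 gives $E^-\subset E^+\subset\{Y_I\ge2\}$. We claim that

$$P(E^\pm)=(1+o(1))\,p,\qquad p=L\,\Psi(u)\,\eta_\alpha(\omega)/q . \tag{11}$$

Insert $1=\int_Ie^{V(z_0)}dz_0/Y_I$ into the probability and condition on $V(z_0)$. The density of $V(z_0)$ is $e^{-u^2/2-v-v^2/2u^2}/(u\sqrt{2\pi})$. Thus

$$\frac{P(E^\pm)}{L\Psi(u)}=(1+o(1))\int_0^L\frac{dz_0}{L}\int_{\mathbb R}dv\;e^{-v^2/2u^2}\Big\langle\frac{\mathbf 1_{E^\pm}}{Y_I}\Big\rangle_{z_0,v}. \tag{12}$$

By Step 1, Skorokhod's representation and Lemma 4, for almost every $v$ the last average tends to

$$e^{-v}\Big\langle\frac{\mathbf 1_{\{v+\Lambda(W)>0\}}}{\int e^W}\Big\rangle .$$

The integral of this limit over $v$ is $\eta_\alpha(\omega)/q$. To exchange limit and integral, we bound the average in (12) on three ranges.

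- For $v\ge0$, Jensen's inequality on a unit interval of $I$ adjacent to $z_0$ bounds it by $Ce^{-v/2}$.
- For $-u^{3/2}\le v\le0$, it is at most the conditional probability that $Y_I\ge2$. By (9), (10) and the bound $\rho_z\ge\frac12$ for near $z$, this is at most $Ce^{v/32}+e^{-cu^2}$. The second term has a vanishing integral over this range.
- For $v<-u^{3/2}$, it is at most $1$, and the Gaussian weight in (12) has a vanishing integral.

Dominated convergence proves (11).

*Step 3: many blocks.* Divide scaled time into blocks of length $L$, separated by gaps of length $\sqrt L$. Up to the physical time $\theta T_*/\eta_\alpha(\omega)$, with $\theta>0$ fixed, there are $n\sim\theta/p$ blocks.

If $E^-$ occurs in one of them, the population has escaped. Conversely, escape requires a passage. That passage lies either in a block or in the interval of length $3\sqrt L$ centered on a gap. By (5), the second possibility has total probability $O(n\sqrt L\,\Psi(u))=o(1)$.

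By mixing, treating the blocks as independent causes an error of at most $Cn\exp(-c\sqrt L\,t_0/\tau)$. This tends to zero, because $n\le e^{u^2}$ and $t_0/\tau=\omega_Du^{-2/\alpha}$. Therefore

$$P\big(T>\theta T_*/\eta_\alpha(\omega)\big)\to e^{-\theta}.$$

To obtain convergence of the mean, allow gaps of any length $G$. For large $u$,

$$P(T>t_0z)\le e^{-np/2}+Cn\,e^{-cGt_0/\tau},\qquad n=\lfloor z/(L+G)\rfloor .$$

For $z\le e^{3u^2}$, take $G=\sqrt L$. The first term is then at most $Ce^{-\theta/3}$, where $\theta=\eta_\alpha(\omega)t_0z/T_*$. The second term has a vanishing integral over this range of $z$.

For larger $z$, take $G=\sqrt z$. Since $p\ge z^{-1/3}$ and $t_0/\tau\ge z^{-1/4}$, the bound is at most $e^{-z^{1/6}/6}+Cze^{-cz^{1/4}}$. Its integral over $z>e^{3u^2}$ also vanishes. Hence $T_*/\langle T\rangle\to\eta_\alpha(\omega)$.

*Step 4: very slow and very fast noise.* We show that if $\omega_D\to0$ or $\omega_D\to\infty$, then $P(T\le\theta T_*)\to0$ for every $\theta$. This implies $T_*/\langle T\rangle\to0$.

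When $R$ first reaches $r_c$, the input must be at least $h_c$. By Pickands' lemma [14], this level is reached during a given physical time interval of length $\tau u^{-2/\alpha}$ with probability at most $C\Psi(u)$. So

$$P(T\le\theta T_*)\le C\big(\Psi(u)+\theta\omega_D\big),$$

which settles the case $\omega_D\to0$.

If $\omega_D\to\infty$, take $A=1$ and a window $I$ of length $2\ell$. For any fixed $y\ge1$, Lemma 1 and (5) give

$$P(I\text{ contains a passage})\le P(Y_I\ge y)+P(S_I\ge c_1/y)\le\frac{C\Psi(u)}{y}+Cy^2\langle S_I^2\rangle .$$

Put $u'=u-2/u$. If $V(z)$ and $V(z')$ are both at least $-2$, then $\xi(z)+\xi(z')\ge2u'$. Since $\Psi(\lambda)e^{\lambda^2/2}$ is decreasing,

$$\langle S_I^2\rangle\le\iint_{I^2}\Psi\Big(u'\sqrt{\tfrac{2}{1+\rho_{z-z'}}}\Big)\le C\Psi(u)\iint_{I^2}e^{-g(z-z')/8}.$$

The last integral tends to zero, because $g(z)\ge c\min(|\omega_Dz|^\alpha,u^2)$. As $y$ is arbitrary, a window contains a passage with probability $o(\Psi(u))$. Every passage before time $\theta T_*$ lies in one of $O(1/\Psi(u))$ overlapping windows, which settles this case.

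Set $\eta_\alpha(0)=\eta_\alpha(\infty)=0$. We have shown that $T_*/\langle T\rangle\to\eta_\alpha(\omega)$ along every sequence with $D\to0$ and $\omega_D\to\omega\in[0,\infty]$. A diagonal argument shows that $\eta_\alpha$ is continuous on $[0,\infty]$, and compactness then gives (8). Positivity on $(0,\infty)$ is clear from (7).

*Step 5: the height of the curve.* For $\alpha=2$, the path $W$ is a parabola $v-\omega^2(z-z_0)^2$. Then $\Lambda(W)=v-\omega$ and $\int e^W=e^v\sqrt\pi/\omega$, so $\eta_2(\omega)=\omega e^{1-\omega}$.

In general, let $\psi>0$ be the ground state and put $y=-\psi'/\psi$, so that $y'=y^2+W-\Lambda(W)$. If $W-\Lambda(W)\le-k^2$ on a right half-line, with $k>0$, then $y\ge k$ there. Otherwise $y$ would eventually be negative, and $\psi$ would not be square integrable. Thus $y\to+\infty$ as $z\to+\infty$, and likewise $y\to-\infty$ as $z\to-\infty$. Using $e^{y'}\ge ey'$, we obtain

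$$e^{-\Lambda(W)}\int e^W=\int e^{y'-y^2}dz\ge\int e^{1-y^2}y'\,dz=e\sqrt\pi . \tag{13}$$

Equality forces $y'\equiv1$, which makes $W$ a parabola. For $\alpha<2$ this has probability zero. So $\eta_\alpha(\omega)<1$ for every $\omega$, and in particular at a maximizer. ∎

Inequality (13) is the dual form of the sharp logarithmic Sobolev inequality on the line [16]. This explains the constant $e\sqrt\pi$ in (2).

*The optimal synaptic time scale —* The OU input of [1], taken in its stationary state, has $\alpha=1$. Let $\eta^*=\max\eta_1\in(0,1)$. The uniformity in (8) gives the following.

**Corollary.** *Assume (F1)–(F3). For stationary OU input, as $D\to0$,*

$$\inf_{\tau>0}\langle T\rangle\sim\frac{\pi e}{\eta^*}\sqrt{\frac{2h_c^3}{ab}}\;\frac{e^{h_c^2/2D}}{D}.$$

*A correlation time $\tau(D)$ attains this infimum up to a factor $1+o(1)$ if and only if*

$$\tau(D)=\frac{h_c^{5/2}}{\omega_D\sqrt{ab}}\;D^{-3/2},$$

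*where $\omega_D$ approaches the set of maximizers of $\eta_1$. This set is a compact subset of $(0,\infty)$ and does not depend on $f$.*

The optimum therefore moves away from the matched time scale $\tau=1$, and it grows as $\sigma^{-3}$. This power can be guessed by balancing the $\tau^{-2/3}$ correction to the exponent [4] against a prefactor linear in $\tau$. The corollary proves it and determines the depth of the minimum.

For a synapse made of two equal filters with time constant $\tau_s$, the correlation is $(1+|t|/\tau_s)e^{-|t|/\tau_s}$. Here $\alpha=2$ and $\tau=\sqrt2\,\tau_s$. As long as $\tau_s/\tau_*$ stays in a compact subset of $(0,\infty)$, Theorem 2 gives

$$\langle T\rangle\sim T_*\,\frac{\tau_s}{\tau_*}\,e^{\tau_*/\tau_s-1},\qquad \tau_*=\frac{h_c^{3/2}}{\sqrt{2ab}\;D}.$$

This curve has a single minimum, at $\tau_s=\tau_*$. No Gaussian input of the same variance is asymptotically faster.

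*Conclusions —* For the one-dimensional systems considered here, the variance of a weak Gaussian input fixes a shortest mean escape time, which depends on the system only through $h_c$ and $ab$. Smooth synaptic noise reaches this limit at a correlation time of order $1/D$. OU noise needs a time of order $D^{-3/2}$ and still falls short by a universal factor.

The bound (4) is useful when the input spectrum is unknown. In the mean-field theory of random networks of bistable units [17], each unit obeys $\dot x=-x+s\tanh x+H$. There $H$ is a self-consistent centered Gaussian process whose variance is at most the squared coupling strength. At weak coupling, (4) bounds the residence time of a unit started at rest in that theory, without any need to solve for the spectrum.

Some questions remain. We have not computed $\eta^*$ or shown that $\eta_1$ has a single maximizer, and our estimates give no rate of convergence in $D$. For fixed $\tau$, Theorem 2 says only that $\langle T\rangle/T_*\to\infty$.
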